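# Stability regions of additively parametrized time-delay systems at a prescribed margin, in time linear in the number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper addresses the computation of stability equivalence regions of linear time-delay systems (TDS) with many parameters. The characteristic matrix has a fixed size and is a sum of $n$ terms, each depending on a bounded number of private and shared parameters. Its magnitude and total parametric sensitivity are assumed bounded near the imaginary axis, and the unstable poles are assumed to lie in a known disc. Retarded, distributed and strongly stable neutral systems are covered. First, a rearrangement argument gives a condition under which two distant points are joined by a path free of imaginary poles. This condition is then used to determine all regions, up to a margin $\delta$, in $n\exp(C\log^2(1/\delta))+2^{C/\delta}$ operations, with $C$ independent of $n$. In particular, at most $2^{C/\delta}$ regions contain a point of margin $\delta$. An example shows that this count is sharp up to the value of $C$, and that covering a single region by balls or boxes can require exponentially many of them in $n$.

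## 1 Introduction

The parameter values for which a TDS has a pole on the imaginary axis cut the parametric space into regions. Inside each region, the number of unstable poles is constant. Models of networks, or of processes with several feedback paths, contain many independent delays, so the regions lie in a space of high dimension.

The closest earlier work is that of Turkulov, Rapaić & Malti (2021), referred to as TRM. There, Rouché's theorem provides a ball of stability equivalence around a given point. The main theorem states that adding such balls repeatedly, around every boundary point, exhausts the surrounding region in the limit. No bound on the cost is given, and neutral systems are excluded. TRM name both matters as open: an efficient algorithm for one or all regions in dimension $n$, and an extension to the neutral type. Later papers of these authors treat irrational transfer functions (Turkulov, Rapaić & Malti, 2023; Malti, Rapaić & Turkulov, 2024).

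Explicit descriptions of the crossing set exist for two and three delays (Gu, Niculescu & Chen, 2005; Gu & Naghnaeian, 2011). Critical delays can also be obtained from eigenvalue problems (Jarlebring, 2009; Graf & Townsend, 2026), and charts from root continuation (Samukham, Uchida & Vyasarayani, 2020). For two-parameter polynomial families, all regions can be certified algebraically (Katsamaki & Rouillier, 2026). For general Hölder functions, the cost of approximating a level set is exponential in the dimension (Bachoc, Cesari & Gerchinovitz, 2021). Robust stability with respect to the delays is NP-hard when the state dimension is allowed to grow (Toker & Özbay, 1996). To the best of the author's knowledge, no earlier method determines the connected regions at a cost polynomial in the number of delays, even at a fixed margin.

The contributions, under hypotheses (A1)–(A3) below, are the following. Firstly, the limit theorem of TRM is replaced by a finite algorithm that finds all regions up to a prescribed margin, in time linear in $n$ (Theorem 6). Strongly stable neutral systems are admitted. Secondly, the largest possible number of regions of margin $\delta$ is shown to be $2^{\Theta(1/\delta)}$, regardless of $n$. Thirdly, no method that covers a region by convex sets can achieve a cost polynomial in $n$ (Example 8). Finally, unless P = NP, the cost cannot be made polynomial in $1/\delta$, and the additive structure cannot be dropped (Proposition 9).

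Three ideas are borrowed. Lemma 1 is a variant of the rearrangement lemma of Steinitz (1913), and its proof counts fractional coordinates as in Grinberg & Sevast'yanov (1980). Dimension-free results of this type go back to Banaszczyk (1990). The thinning of lists of partial sums follows Ibarra & Kim (1975). A separate treatment of large and small summands in a connectivity problem appears in Ito & Demaine (2014).

**Notations.** The imaginary unit is $\mathrm j$. The spectral norm and the smallest singular value of a matrix are $\|\cdot\|$ and $\sigma_{\min}$. For a characteristic function $f$, $NU_f(\tau)$ counts the zeros of $f(\cdot,\tau)$ in $\operatorname{Re}s\ge0$, with multiplicity. The letter $C$ stands for positive constants, not always the same, which depend only on the numbers $m,b,\kappa,W,M$ of Section 2.

**Paper outline.** Section 2 states the problems and hypotheses. Section 3 constructs paths between distant points. Section 4 contains the main theorem and the results on its sharpness. Section 5 concludes.

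## 2 Problem definition

After rescaling, a parametric point is written as $\tau=(\tau_0,\tau_1,\dots,\tau_n)$, where each block $\tau_i$ lies in $[0,1]^b$. The set of these points is $\mathcal T$. Consider the characteristic function
$$f(s,\tau)=\det\Delta(s,\tau),\qquad \Delta(s,\tau)=\sum_{i=1}^n\Delta_i(s,\tau_0,\tau_i)\in\mathbb C^{m\times m}.\tag{1}$$
The block $\tau_0$ is shared by all terms and may be unused. Parameter-free terms are included in $\Delta_1$. A scalar characteristic function corresponds to $m=1$. The following hypotheses are made, with known constants.

- **(A1)** $\Delta$ is continuous on $\{\operatorname{Re}s\ge0\}\times\mathcal T$, and holomorphic in $s$ for $\operatorname{Re}s>0$.
- **(A2)** There is $R>0$ such that $f(s,\tau)\ne0$ whenever $\operatorname{Re}s\ge0$, $|s|\ge R$ and $\tau\in\mathcal T$.
- **(A3)** For some $\kappa\in(0,1]$, each $\Delta_i$ is holomorphic in $s$ near the filled ellipse $\mathcal E=\{\mathrm jR\cos z:\ |\operatorname{Im}z|\le\kappa\}$. For $s\in\mathcal E$, $\tau\in\mathcal T$ and $t,t'\in[0,1]^{2b}$,
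$$\|\Delta(s,\tau)\|\le M,\qquad\|\Delta_i(s,t)-\Delta_i(s,t')\|\le w_i\|t-t'\|_\infty,$$
where $w_i>0$, $\sum_{i=1}^n w_i\le W$ and $W\ge1$.

Set $w_0=W$. Hypothesis (A2) replaces hypothesis (H2) of TRM, which requires the parametric variation of $f$ to be negligible against $f$ as $|s|\to\infty$. For $n=1$, the form (1) imposes no structure. Thus every retarded quasi-polynomial whose coefficients and delays are continuously differentiable on a box is covered.

For a matrix function $F$, let $\|F\|_R=\max_{|\omega|\le R}\|F(\mathrm j\omega)\|$. Writing $\Delta(\tau)$ for $\Delta(\cdot,\tau)$, define the *margin* and the *response distance* as
$$\mu(\tau)=\min_{|\omega|\le R}\sigma_{\min}\big(\Delta(\mathrm j\omega,\tau)\big),\qquad d(\tau,\tau')=\|\Delta(\tau)-\Delta(\tau')\|_R .$$
The margin vanishes exactly when there is an imaginary pole, and
$$|\mu(\tau)-\mu(\tau')|\le d(\tau,\tau').\tag{2}$$

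Let $\mathcal R(\tau^0)$ be the path component of $\{\mu>0\}$ containing $\tau^0$. It is called the *region* of $\tau^0$. Let $\mathcal R_\delta(\tau^0)$ be the path component of $\{\mu\ge\delta\}$ containing $\tau^0$. Since paths are compact,
$$\mathcal R(\tau^0)=\bigcup_{0<\delta\le\mu(\tau^0)}\mathcal R_\delta(\tau^0).\tag{3}$$
Along a path with $\mu>0$, the function $f$ has no zero on the boundary of the right half-disc of radius $R$. By the argument principle, $NU_f$ is therefore constant on each region.

If $NU_f(\tau^0)=0$, then $\mathcal R(\tau^0)$ is the maximal region $\mathcal M_f(\tau^0)$ of TRM, interiors being taken relative to $\mathcal T$. Otherwise $\mathcal M_f(\tau^0)$ can be larger, because an unstable pole may touch the axis and return, as for $f=s-(\tau-\frac12)^2$. A Rouché ball never contains such a touching point. Hence the iteration of TRM also remains inside $\mathcal R(\tau^0)$.

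Two problems are considered:

- **(P1) Stability equivalent path.** Give a condition under which two points, possibly far apart, belong to the same region.
- **(P2) All stability equivalence regions.** Given $\delta>0$, find a set between $\mathcal R_\delta(\tau^0)$ and $\mathcal R(\tau^0)$, simultaneously for all $\tau^0$ with $\mu(\tau^0)\ge\delta$.

An *operation* means an elementary operation on real numbers, an evaluation of one $\Delta_i$ at one point, or a computation of the singular values of an $m\times m$ matrix.

## 3 Stability equivalence along a path

This section solves (P1). The straight segment between two points may leave the region even when their frequency responses coincide. The blocks are therefore moved one at a time, in such a way that their effects nearly cancel.

### 3.1 Sufficient condition

**Lemma 1.** *Let $v_i=(v_{i,l})_{l\ge1}$, $i=1,\dots,n$, be real sequences with $\sum_iv_i=0$. There is a path along the edges of $[0,1]^n$, from $\mathbf 0$ to $\mathbf 1=(1,\dots,1)$, whose points $x$ all satisfy*
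$$\Big|\sum_{i=1}^nx_iv_{i,l}\Big|\le(l+1)\max_i|v_{i,l}|,\qquad\forall l\ge1.\tag{4}$$

**Proof.** Define the polytopes
$$Q_l=\Big\{x\in[0,1]^n:\ \sum_ix_iv_{i,k}=0\ \text{ for }1\le k\le l\Big\},\qquad l\ge0 .$$
Each has $\mathbf 0$ and $\mathbf 1$ among its vertices. A decreasing sequence of subspaces of $\mathbb R^n$ stabilizes, so there is $D$ with $Q_l=Q_D$ for all $l\ge D$. For a subset $G$ of the cube, let $[G]$ be the smallest face of the cube containing it.

If $G$ is an edge of $Q_l$, then
$$\dim[G]\le l+1.\tag{5}$$
Indeed, $\dim[G]$ is the number of coordinates of the midpoint of $G$ that lie in $(0,1)$. If there were more than $l+1$ of them, the $l$ equations would leave a two-dimensional space of directions in which the midpoint can move both ways within $Q_l$. This is impossible on an edge.

Next, let an edge path of $Q_l$ from $\mathbf 0$ to $\mathbf 1$ be given, with $l\ge1$. For each vertex $u$ on it, $[u]\cap Q_{l-1}$ is a face of $Q_{l-1}$, which is non-empty because it contains $u$. Choose a vertex $u'$ of this face. Necessarily $\mathbf 0'=\mathbf 0$ and $\mathbf 1'=\mathbf 1$. If $u_1,u_2$ are the ends of an edge $G$ of the path, then $u_1',u_2'$ are vertices of the face $[G]\cap Q_{l-1}$. The graph of a polytope is connected, so they are joined by edges of this face. Concatenation gives an edge path of $Q_{l-1}$ from $\mathbf 0$ to $\mathbf 1$. Each of its edges lies in $[G]$ for some edge $G$ of the given path.

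Start from any edge path of $Q_D$ joining $\mathbf 0$ to $\mathbf 1$, and descend to the cube $Q_0$. For each edge $G_0$ of the final path, there are edges $G_l$ of $Q_l$ with
$$[G_0]\subset[G_1]\subset\dots\subset[G_D].$$
Put $G_l=G_D$ for $l>D$. By (5), a point $x\in G_0$ differs from a point $y\in G_l$ in at most $l+1$ coordinates, each by at most one. Since $\sum_iy_iv_{i,l}=0$, inequality (4) follows. ∎

The factor $l+1$ in (4) is offset by the decay of Chebyshev coefficients. If $F$ is holomorphic near $\mathcal E$ and $\|F\|\le a$ on $\mathcal E$, then
$$F(\mathrm jR\cos z)=\sum_{k\ge0}F_k\cos kz\quad(z\in\mathbb R),\qquad\|F_k\|\le2ae^{-\kappa k}.\tag{6}$$
This classical bound follows by shifting the integral for the Fourier coefficients to $|\operatorname{Im}z|=\kappa$.

**Theorem 2.** *Let (A1)–(A3) hold, and let $K=45m^3/\kappa^2$. Let $\tau,\tau'\in\mathcal T$ satisfy*
$$\max_{0\le i\le n}w_i\|\tau_i-\tau_i'\|_\infty\le r .$$
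*Then $\tau$ and $\tau'$ are joined by a path in $\mathcal T$ along which*
$$\mu\ \ge\ \mu(\tau)-d(\tau,\tau')-Kr.\tag{7}$$
*In particular, they belong to the same region if $d(\tau,\tau')+Kr<\mu(\tau)$.*

**Proof.** First move along a segment from $\tau$ to $\tau''=(\tau_0',\tau_1,\dots,\tau_n)$. On it, $d(\cdot,\tau)\le r$. Define
$$V_i=\Delta_i(\cdot,\tau_0',\tau_i')-\Delta_i(\cdot,\tau_0',\tau_i),\qquad U_i=V_i-\frac1n\sum_{k=1}^nV_k .$$
Then $\sum_iU_i=0$. On $\mathcal E$, one has $\|V_i\|\le r$ and $\|U_i\|\le2r$.

Let $v_i$ list the real and imaginary parts of the entries of the coefficients (6) of $U_i$, by increasing degree. Those of degree $k$ have index $l\le2m^2(k+1)$ and modulus at most $4re^{-\kappa k}$. Take the path of Lemma 1. On it, each of the $2m^2$ real numbers describing the $k$-th coefficient of $\sum_ix_iU_i$ has modulus at most $12m^2(k+1)re^{-\kappa k}$. Bounding the spectral norm by the Frobenius norm gives
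$$\Big\|\sum_ix_iU_i\Big\|_R\le12\sqrt2\,m^3r\sum_{k\ge0}(k+1)e^{-\kappa k}=\frac{12\sqrt2\,m^3r}{(1-e^{-\kappa})^2}\le\frac{43m^3r}{\kappa^2},$$
where $1-e^{-\kappa}\ge(1-e^{-1})\kappa$ was used.

Map $x$ to the point $\xi$ with $\xi_0=\tau_0'$ and $\xi_i=\tau_i+x_i(\tau_i'-\tau_i)$. This yields a path from $\tau''$ to $\tau'$. If $x$ is a vertex of the cube and $\lambda=\frac1n\sum_ix_i$, then
$$\Delta(\xi)=\Delta(\tau'')+\sum_ix_iV_i=(1-\lambda)\Delta(\tau'')+\lambda\Delta(\tau')+\sum_ix_iU_i .$$
Hence $d(\xi,\tau)\le r+d(\tau,\tau')+43m^3r/\kappa^2$ at the vertices of the path. Along an edge only one block moves, which adds at most $r$. Thus $d(\xi,\tau)\le d(\tau,\tau')+Kr$ on the whole path, and (2) gives (7). ∎

**Remark 3.** A test based on Hölder's inequality accumulates the displacements of all parameters. In (7), only the largest weighted displacement appears, together with the actual difference of the two responses. When the weights are of order $1/n$ and $n$ is large, every private parameter may traverse its entire range in a single application of the theorem.

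### Application to retarded and neutral TDS

Consider the system
$$\frac{\mathrm d}{\mathrm dt}\Big(x(t)-\sum_{i=1}^nD_ix(t-h_i)\Big)=A_0x(t)+\sum_{i=1}^nA_ix(t-h_i),\tag{8}$$
with $x(t)\in\mathbb R^m$, $(A_i,D_i)\ne(0,0)$, and independent delays $h_i=H\tau_i\in[0,H]$.

**Proposition 4.** *Let $a\ge1$ and $\nu\ge1$ satisfy*
$$\|A_0\|+\sum_{i=1}^n(\|A_i\|+\|D_i\|)\le a,\qquad\Big\|\Big(I-\sum_{i=1}^nz_iD_i\Big)^{-1}\Big\|\le\nu\quad\text{for all }|z_i|\le1 .$$
*Then (8) satisfies (A1)–(A3), with $b=1$ and with $R,\kappa,W,M$ depending only on $a,\nu,H$.*

**Proof.** The matrix $\Delta=s(I-\sum_iD_ie^{-sh_i})-A_0-\sum_iA_ie^{-sh_i}$ is entire, which gives (A1). For $\operatorname{Re}s\ge0$, one has $\sigma_{\min}(\Delta)\ge|s|/\nu-a$. Thus (A2) holds with $R=2a\nu$.

Let $\kappa=1/(1+RH)$. On $\mathcal E$, $|s|\le R\cosh\kappa\le2R$ and $|e^{-sh_i}|\le e^{RH\sinh\kappa}<4$. Differentiating with respect to $\tau_i$ gives (A3), with $w_i=16R^2H(\|A_i\|+\|D_i\|)$, $W=1+16R^2Ha$ and $M=10Ra$. ∎

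Retarded systems have $\nu=1$. For neutral systems, the existence of $\nu$ is the classical strong stability condition on the difference operator (Hale & Verduyn Lunel, 2002). A distributed term $\int_{-h_i}^0B_ie^{k_i\alpha}x(t+\alpha)\,\mathrm d\alpha$, with $(h_i,k_i)$ in a bounded rectangle, contributes a block with $b=2$ and a weight proportional to $\|B_i\|$.

## 4 Stability equivalence within a region

This section solves (P2). Fix $\delta\in(0,\frac12]$ and set
$$\rho=\frac{\delta}{4K+16},\qquad L=\Big\lceil\frac{\pi M}{\kappa\rho}\Big\rceil,\qquad\Omega=\Big\{R\cos\frac{\pi l}{L}:\ l=0,\dots,L\Big\}.$$
Let $\|\cdot\|_\Omega$, $d_\Omega$ and $\mu_\Omega$ be defined like $\|\cdot\|_R$, $d$ and $\mu$, with $\omega$ restricted to $\Omega$. Inequality (2) holds for them as well. By Cauchy's estimate, $z\mapsto\Delta(\mathrm jR\cos z,\tau)$ has Lipschitz constant $M/\kappa$ on $\mathbb R$. Each of its values is therefore within $\rho/2$ of the value at the nearest grid point, so
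$$d\le d_\Omega+\rho,\qquad\mu\le\mu_\Omega\le\mu+\rho.\tag{9}$$

### 4.1 Representative points

The first task is to reproduce all responses occurring in a box by a short list of its points. Fix a value $c$ of the shared block, a non-empty set $I\subset\{1,\dots,n\}$, and a cube in $[0,1]^b$ for each $i\in I$. For $t=(t_i)_{i\in I}$ in the product of these cubes, let
$$F_I(t)=\sum_{i\in I}\big(\Delta_i(\cdot,c,t_i)-\Delta_i(\cdot,c,0)\big),\qquad w(I)=\sum_{i\in I}w_i .$$
By (A3), $\|F_I(t)\|\le w(I)$ on $\mathcal E$.

**Lemma 5.** *In $|I|\exp(C\log^2(1/\delta))$ operations, one can compute a list of at most $\exp(C\log^2(1/\delta))$ points $t'$, along with the grid values of $F_I(t')$, such that every $t$ has a listed $t'$ with*
$$\|F_I(t)-F_I(t')\|_\Omega\le\rho\,w(I)/W.$$

**Proof.** Let $0<\varepsilon\le\frac12$. Consider a family of holomorphic functions bounded by $a$ on $\mathcal E$, whose pairwise distances in $\|\cdot\|_\Omega$ exceed $\varepsilon a$. By (6), the terms of degree at least $k_0=\lceil C\log(1/\varepsilon)\rceil$ contribute at most $\varepsilon a/4$ to each function. The other terms are described by $2m^2k_0$ numbers in $[-2a,2a]$. Divide this range into intervals of length at most $\varepsilon a/(4mk_0)$. Two functions whose numbers fall into the same intervals are closer than $\varepsilon a$. The size of the family is thus at most
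$$\lceil16mk_0/\varepsilon\rceil^{2m^2k_0}\le\exp\big(C\log^2(1/\varepsilon)\big).\tag{10}$$

The list is built in levels $h=0,\dots,\lceil\log_2|I|\rceil$, with tolerances
$$\varepsilon_h=\frac{\rho}{2W(h+1)^2}.$$
At level 0, each index $i$ forms a group. Its list is a uniform grid of $\lceil1/\varepsilon_0\rceil^b$ points in its cube, which approximates $F_{\{i\}}$ within $\varepsilon_0w_i$.

At level $h\ge1$, the groups are merged in pairs, and an unpaired group is carried over. For a merged group $J$, all pairs of entries of the two lists are scanned. A pair is kept only if its value of $F_J$ is farther than $\varepsilon_hw(J)$ from all values already kept. An entry is stored as its grid values and two pointers.

By induction, the list of a group $J$ at level $h$ approximates every value of $F_J$ within $(\varepsilon_0+\dots+\varepsilon_h)w(J)\le\rho\,w(J)/W$. By (10), its length is at most $\exp(C\log^2(1/\varepsilon_h))$. The cost of a merge is polynomial in this bound and in $L$. There are at most $2|I|2^{-h}$ groups at level $h$, so the total cost is at most
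$$|I|\exp\big(C\log^2(1/\delta)\big)\sum_{h\ge0}2^{-h}\exp\big(C\log^2(h+1)\big).$$
The series converges.

Finally, the last list is thinned once more in the same manner, at distance $\rho\,w(I)/(6W)$. The cost of this step obeys the bound for one merge at the last level. Since $\sum_h\varepsilon_h\le\pi^2\rho/(12W)<5\rho/(6W)$, the stated accuracy is retained. By (10), the final length is at most $\exp(C\log^2(1/\delta))$. ∎

### 4.2 Maximal stability equivalence regions

For $i=0,\dots,n$, divide the cube of block $i$ into $q_i^b$ equal closed subcubes, where $q_i=\lceil w_i/\rho\rceil$. A product of subcubes, one for each block, is called a *cell*. Since $\lceil x\rceil\le2^x$ for $x>0$, the number of cells is
$$\prod_{i=0}^nq_i^b\le2^{2bW/\rho}.\tag{11}$$
If $\tau$ and $\tau'$ lie in equal or intersecting cells, then
$$w_i\|\tau_i-\tau_i'\|_\infty\le2\rho,\qquad i=0,\dots,n.\tag{12}$$

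Call an index $i\ge1$ *light* if $q_i=1$, and *heavy* otherwise. There are fewer than $W/\rho$ heavy indices. For a cell $B$, let $c$ be the lowest corner of its subcube in block 0. Apply Lemma 5 separately to the light and to the heavy indices, omitting an empty index set. Combining $c$ with all pairs of entries gives a list $\mathcal L_B\subset B$. Replacing $\tau_0$ by $c$ causes an error of at most $\rho$, and the two lists together cause an error of at most $\rho$. Hence $B$ is covered by the closed *patches*
$$\mathcal W(B,\zeta)=\{\tau\in B:\ d_\Omega(\tau,\zeta)\le2\rho\},\qquad\zeta\in\mathcal L_B.\tag{13}$$
The patches take the place of the balls of TRM. They need not be convex, or even connected.

---

**Algorithm 1.** Computation of all regions at margin $\delta$

1. For each subcube of block 0, compute the list of the light indices and the grid values of $\Delta(\cdot,(c,0,\dots,0))$.
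2. For each cell $B$, compute the list of the heavy indices. Form $\mathcal L_B$ and the corresponding grid values of $\Delta$.
3. Take as nodes the pairs $(B,\zeta)$ with $\zeta\in\mathcal L_B$ and $\mu_\Omega(\zeta)\ge\delta-2\rho$.
4. Join $(B,\zeta)$ and $(B',\zeta')$ if $B\cap B'\ne\emptyset$ and $d_\Omega(\zeta,\zeta')\le4\rho$.
5. For each connected component of this graph, return the union of its patches, represented by the nodes and their grid values.

---

**Theorem 6.** *Let $f$ have the form (1) and satisfy (A1)–(A3). Let $0<\delta\le\frac12$. Algorithm 1 returns at most $2^{C/\delta}$ pairwise disjoint closed sets, each contained in a single region. Moreover:*

- **(C1)** *Every $\tau^0$ with $\mu(\tau^0)\ge\delta$ belongs to one of these sets, denoted $\mathcal S_\delta(\tau^0)$, and*
$$\mathcal R_\delta(\tau^0)\subset\mathcal S_\delta(\tau^0)\subset\mathcal R_{\delta/2}(\tau^0).$$
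- **(C2)** *For such $\tau^0$, the sets $\mathcal S_{2^{-k}\delta}(\tau^0)$ increase with $k$, and their union is $\mathcal R(\tau^0)$.*
- **(C3)** *The number of operations is at most*
$$n\exp\big(C\log^2(1/\delta)\big)+2^{C/\delta}.$$
*Afterwards, the set containing any given point of margin at least $\delta$ is identified in $Cn/\delta+\exp(C\log^2(1/\delta))$ operations.*

**Proof.** Let $(B,\zeta)$ be a node. By (9), $\mu(\zeta)\ge\delta-3\rho$. Let $\tau'$ be either a point of its patch or the point $\zeta'$ of an adjacent node. Then $d(\zeta,\tau')\le5\rho$ by (9), and (12) applies. Theorem 2, with $r=2\rho$, joins $\zeta$ to $\tau'$ by a path on which
$$\mu\ge\delta-3\rho-5\rho-2K\rho=\delta/2 .$$
Consequently, each returned set lies in one path component of $\{\mu\ge\delta/2\}$, and hence in one region.

If the patches of two nodes intersect, then their cells intersect and $d_\Omega(\zeta,\zeta')\le4\rho$, so the nodes are adjacent. The returned sets are therefore pairwise disjoint. They are closed, being finite unions of patches.

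Let $\mu(\tau)\ge\delta$. The point $\tau$ lies in some patch (13), and $\mu_\Omega(\zeta)\ge\mu_\Omega(\tau)-2\rho\ge\delta-2\rho$. Thus $(B,\zeta)$ is a node, and the returned sets cover $\{\mu\ge\delta\}$. A connected set covered by finitely many disjoint closed sets lies in one of them. Applying this to $\mathcal R_\delta(\tau^0)$ completes the proof of (C1).

By (C1), $\mathcal S_\delta(\tau^0)\subset\mathcal R_{\delta/2}(\tau^0)\subset\mathcal S_{\delta/2}(\tau^0)$. Together with (3), this gives (C2).

Step 1 applies Lemma 5 at most $\lceil W/\rho\rceil^b$ times, and costs $n\exp(C\log^2(1/\delta))$. The remaining steps use only block 0, the heavy blocks and stored grid values, so their cost does not involve $n$. Each cell requires $\exp(C\log^2(1/\delta))$ operations and yields at most that many nodes. By (11), there are at most $2^{C/\delta}$ nodes. Testing all pairs and finding the components also takes $2^{C/\delta}$ operations.

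To locate a point $\tau$ with $\mu(\tau)\ge\delta$, evaluate $\Delta(\tau)$ on the grid, at cost $Cn/\delta$. Then choose any cell containing $\tau$, and compare with the nodes of that cell. As shown above, one of their patches contains $\tau$. This proves (C3). ∎

A region containing a point of margin at least $\delta$ contains one of the returned sets. This gives the following corollary.

**Corollary 7.** *Under the assumptions of Theorem 6, at most $2^{C/\delta}$ regions contain a point of margin at least $\delta$, whatever the value of $n$.*

**Implementation issues.** No starting point and no continuous optimization are required. The paths of Theorem 2 serve only as a justification and are never constructed. If the value of $NU_f$ on a returned set is wanted, one of its points is recovered from the pointers and the argument principle is applied there. This last computation is not counted in (C3).

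### 4.3 Sharpness

**Example 8.** Let $\varepsilon=1/100$ and $0<\gamma\le1$. Consider the retarded system
$$f(s,h)=s^2+1+\varepsilon s\,u(s,h),\qquad u(s,h)=\gamma-1+\frac1n\sum_{i=1}^ne^{-sh_i},\qquad h\in[0,2\pi]^n .$$
Since $|u|\le2$ for $\operatorname{Re}s\ge0$, hypotheses (A1)–(A3) hold with $m=b=\kappa=1$ and $R=2$, and with $W,M$ independent of $n$ and $\gamma$. Two facts are established first.

*Every vertex of the cube is stable and has margin at least $\varepsilon\gamma/4$.* At a vertex, $u=\gamma-p(1-e^{-2\pi s})$ for some $p\in[0,1]$. Let $f_0=s^2+\varepsilon\gamma s+1$. For every $p\in[0,1]$ and $s=\mathrm j\omega$ with $\omega\ge0$,
$$|f-f_0|\le2\pi\varepsilon\,\omega|\omega-1|\le2\pi\varepsilon|1-\omega^2|\le|f_0|/2 .$$
Also $|f_0|\ge\varepsilon\gamma/2$, as seen from the imaginary part if $\omega\ge\frac12$, and from the real part otherwise. Negative frequencies follow by symmetry. This proves the margin bound. Stability follows by decreasing $p$ to zero, since $f_0$ is Hurwitz.

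*A point with at least $\gamma n$ coordinates equal to $\pi$ is unstable.* On the circle $|s-\mathrm j|=0.1$, one has $|u|\le3$ and $|s^2+1|\ge0.19>|\varepsilon su|$. By Rouché's theorem, $f$ has a zero $s=x+\mathrm j\omega$ inside this circle. Suppose that $x\le0$. The coordinates equal to $\pi$ have $\operatorname{Re}e^{-sh_i}<0$. The others have $\operatorname{Re}e^{-sh_i}\le e^{2\pi|x|}\le1+4\pi|x|$. Hence $\operatorname{Re}u<4\pi|x|$. The real part of $f/s=0$ now gives
$$|x|(1+|s|^{-2})=\varepsilon\operatorname{Re}u<4\pi\varepsilon|x|,$$
which is impossible. Thus $x>0$.

Now take $\gamma=1/n$. A path between two distinct vertices passes through a point with some $h_i=\pi$, so the $2^n$ vertices lie in different regions. For $\delta\le1/400$, the choice $n=\lfloor1/(400\delta)\rfloor$ gives
$$2^{\lfloor1/(400\delta)\rfloor}$$
stability regions, each containing a point of margin at least $\delta$. Corollary 7 is therefore sharp up to the value of $C$. So is the term $2^{C/\delta}$ in (C3), for any algorithm that lists the regions.

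Next, take $\gamma=\frac14$ and $n\ge128$. Along an edge of the cube, $f(\mathrm j\omega,h)$ changes by at most $4\varepsilon/n\le\varepsilon/32$ for $|\omega|\le2$. All vertices thus belong to $\mathcal R_\delta(\mathbf 0)$, with the fixed margin $\delta=1/3200$. If two vertices differ in at least $n/4$ coordinates, their midpoint is unstable. By Hoeffding's inequality, a convex set of stable points therefore contains at most a fraction $e^{-n/8}$ of the vertices.

It follows that any cover of $\mathcal R_\delta(\mathbf 0)$ by convex sets of stable points has at least $e^{n/8}$ members. This applies to the balls of TRM, for every norm and every choice of centres, and also to pavings by boxes. For the same family, Algorithm 1 needs $O(n)$ operations. ∎

It remains to see whether a single region could be found much faster, or without the structure (1). Consider the following *connection problem*: given a system in explicit form, a margin $\delta$, and stable points $\tau^0,\tau^1$ of margin at least $\delta$, distinguish $\tau^1\in\mathcal R_\delta(\tau^0)$ from $\tau^1\notin\mathcal R(\tau^0)$. Under (1) and (A1)–(A3), it is solved by Theorem 6.

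**Proposition 9.** *The connection problem is NP-hard in each of the following cases.*

- **(a)** *The system has the form (1) with piecewise polynomial terms, (A1)–(A3) hold with $m=3$, $b=1$ and fixed constants, and $1/\delta$ is bounded by a polynomial in the input length.*
- **(b)** *The margin is $\delta=1/20$, and $f-s$ is a sum of polynomials in at most three parameters each. Their Lipschitz constants add up to at most $7$, but parameters may be shared freely between terms.*

**Proof.** (a) Take a 3-CNF formula with $N$ variables and $P\ge2$ clauses, and encode truth values by signs. The parameters are $x_1,\dots,x_N\in[-P,P]$ and $t\in[0,P+1]$. Let $g_i$ be continuous and affine between consecutive integers, with $g_i(0)=1$. For $k=1,\dots,P$, let $g_i(\pm k)=1$ if giving variable $i$ the sign $\pm$ satisfies clause $k$, and $g_i(\pm k)=0$ otherwise. Put
$$\bar t=\min(t,P),\qquad\phi(t)=NP(t-\bar t),\qquad\beta=\frac1{16N^2(1+2P)},$$
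and define
$$y_1=\beta+N\bar t^{\,2}-\sum_ix_i^2+\phi(t),\qquad y_2=\beta-N\bar t+\sum_i|x_i|+\phi(t),\qquad y_3=\sum_ig_i(x_i)-\tfrac12+\phi(t).$$
Let $\Delta=sI+\eta\operatorname{diag}(y_1,y_2,y_3)$, which has the form (1). For a suitable $\eta>0$, with $1/\eta$ polynomial in $N$ and $P$, one has $\eta|y_l|\le1$, and the hypotheses hold after rescaling with $R=2$, $\kappa=W=1$ and $M=5$. Stability means that all $y_l$ are positive, and $\mu=\eta\min_l|y_l|$. Take $\delta=\eta\beta$, and let $\tau^0,\tau^1$ be the points $(x,t)=(0,0)$ and $(0,P+1)$.

Suppose that a sign vector $\sigma$ satisfies the formula. Follow $x=t\sigma$ for $0\le t\le P$, where $y_1=y_2=\beta$ and $y_3\ge\frac12$. Then increase $t$ to $P+1$, and finally move $x$ to $0$. All $y_l$ remain at least $\beta$, so $\tau^1\in\mathcal R_\delta(\tau^0)$.

Conversely, a stable path from $\tau^0$ to $\tau^1$ has a part on which $t$ runs from $1$ to $P$ within $[1,P]$. There, $y_1,y_2>0$ imply
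$$\sum_i(|x_i|-t)^2=\Big(\sum_ix_i^2-Nt^2\Big)-2t\Big(\sum_i|x_i|-Nt\Big)<(1+2P)\beta=\frac1{16N^2}.$$
Thus each $x_i$ keeps a constant sign $\sigma_i$, and $|x_i-\sigma_it|<1/(4N)$. The $g_i$ are 1-Lipschitz, so $y_3>0$ at $t=k$ gives $\sum_ig_i(\sigma_ik)>\frac14$. Hence $\sigma$ satisfies every clause.

(b) By Håstad (2001), it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than $9/10$ of the clauses. Let $p(x)$, $x\in[0,1]^N$, be the multilinear extension of the fraction of satisfied clauses. Its maximum is attained at a vertex. For $t\in[0,1]$, let
$$f=s+p(x)+\tfrac1{20}-4t(1-t).$$
The Lipschitz constants of the clause terms add up to at most $3$, and that of the last term is $4$. Take $\tau^0=(0,0)$ and $\tau^1=(0,1)$.

If the formula is satisfiable, move $x$ to a satisfying vertex, then $t$ to $1$, then $x$ back to $0$. The margin is at least $1/20$ throughout. In the other case, every point with $t=\frac12$ is unstable, so no stable path exists. ∎

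## 5 Conclusions and discussions

For TDS of the form (1) satisfying (A1)–(A3) with fixed constants, all stability equivalence regions can be determined up to a prescribed margin at a cost linear in the number of parameters. The class includes strongly stable neutral systems with varying delays. Within this class, both questions left open by TRM are thereby answered. The gain comes from grouping parametric points by their frequency responses, with Theorem 2 guaranteeing that each group lies in a single region.

Some limitations remain. The constant $C$ grows with the matrix size, the total gain and the delay range, and its value here is large. The results are complexity bounds, and no numerical performance is claimed. Accuracy is measured by the margin rather than by the distance to the crossing set. Parameter boxes in which a neutral system loses strong stability are not covered. Adaptive splitting of the cells, which could avoid the worst-case term $2^{C/\delta}$ for systems with few regions, is left for future work.
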